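# Sharp Consistency Thresholds for Bayes' Theorem for Upper Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserman and Kadane (1990) give a formula that turns a prior upper probability into a posterior one, and Caprio, Sale, Hüllermeier and Lee (2023) extend it to ambiguous likelihoods. Its output can be fed back as input, so it can process data batch by batch. We determine how large the batches must be for this recursion to learn a regular $d$-dimensional parameter. If $n$ observations are split into equal batches, the threshold is $\log^2 n$. If the horizon is unknown and the batches grow regularly, the threshold is $\sqrt n$. Above either threshold, the rescaled posterior converges to the vacuous upper probability on an ellipsoid. We compute its radius exactly, and find that it does not depend on the amount of prior ambiguity. No recursion that covers the posteriors of its current core does better. We also find the exact limit when the likelihood is only known to lie in a band.

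## 1 Introduction

A Bayesian agent can discard data once they have been used. The current posterior serves as the next prior, and the final answer does not depend on how the sample was divided.

Does this remain workable under ambiguity? Wasserman and Kadane (1990) bound the posterior upper probability by a ratio of Choquet integrals, and show that the bound is exact for concave priors. Caprio et al. (2023) allow the likelihood to be ambiguous too. They point out that preservation of concavity permits repeated use of the formula, and propose model predictive control as an application.

It has long been known that repetition loses information, because a set of posteriors is not determined by its upper probability. See Walley (1991), Fagin and Halpern (1991), Jaffray (1992) and Chrisman (1995), and Gong and Meng (2021) for a comparison of updating rules. The loss resembles the wrapping effect of interval analysis (Moore, 1966).

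The asymptotic literature concerns other procedures. Marinacci (2002) and Epstein and Schneider (2007) update individual priors on the whole sample. Houssineau et al. (2019) prove a Bernstein–von Mises theorem for possibility functions, whose update does not depend on batching. Caprio et al. (2025) give fixed point theorems for iterated maps of credal sets under order or contraction hypotheses. We know of no published consistency criterion or contraction rate for the Wasserman–Kadane recursion.

We provide both. After $k$ equal batches of size $b$, the posterior is asymptotically vacuous on a ball of Fisher radius $\chi_d\log k/\sqrt b$ and negligible outside it. Here $\chi_d$ is the mean length of a standard Normal vector in $\mathbb R^d$ (Theorem 1). For batch sizes $b_k$ that grow superlinearly, the radius is $\sqrt{dk/b_k}$, while linear or slower growth makes the recursion inconsistent (Theorem 2). Theorem 3 treats ambiguous likelihoods.

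Section 2.1 collects the background, and Section 2.2 states the results. Section 3 concludes, and Section 4 contains the proofs.

## 2 Iterating Bayes' Theorem for Upper Probabilities

### 2.1 Preliminaries

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. All sets below are Borel. A *capacity* is a monotone set function $\overline P$ with $\overline P(\emptyset)=0$ and $\overline P(\Theta)=1$. Upper probabilities are the main example. The conjugate of $\overline P$ is $\underline P(A)=1-\overline P(A^c)$, and its *core* is the set of probability measures that it dominates setwise. We call $\overline P$ *concave* if
$$\overline P(A\cup B)+\overline P(A\cap B)\le \overline P(A)+\overline P(B)\quad\text{for all }A,B.$$
The Choquet integral of a bounded $f\ge0$ is $\overline P[f]=\int_0^\infty\overline P(f>t)\,dt$, and likewise for $\underline P$.

Given positive continuous likelihood bounds $\underline L\le\overline L$, the update of Caprio et al. (2023, Theorem 1) is
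$$T\overline P(A)=\frac{\overline P[\overline L\mathbf 1_A]}{\overline P[\overline L\mathbf 1_A]+\underline P[\underline L\mathbf 1_{A^c}]}.\tag{1}$$
For a precise likelihood, $\underline L=\overline L$, it is the formula of Wasserman and Kadane. The map $T$ sends capacities to capacities and is increasing in $\overline P$. Moreover, $T\overline P$ dominates the posterior of every element of the core of $\overline P$, under every likelihood between the bounds.

We use two known facts.

- **(F1)** For a precise likelihood, $T$ preserves concavity (Walley, 1981; Wasserman and Kadane, 1990; Caprio et al., 2023, Lemma 2).
- **(F2)** Given a concave capacity and a chain of sets, some finitely additive probability is dominated by the capacity and agrees with it on the chain (Delbaen, 1974; see Marinacci and Montrucchio, 2004).

**Example 1.** Let $P$ be a probability measure and $0<\varepsilon<1$. The *band* of probabilities between $(1-\varepsilon)P$ and $(1+\varepsilon)P$ has upper probability $P(A)+\varepsilon\min\{P(A),P(A^c)\}$. The *$\varepsilon$-contaminated class* has upper probability $(1-\varepsilon)P(A)+\varepsilon$ for $A\neq\emptyset$. Both are concave.

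### 2.2 Sharp thresholds and limit shapes

Let $Y_1,Y_2,\dots$ be independent with density $p_{\theta_0}$, where $\theta_0$ is interior to $\Theta$. Write $K(\theta)=\mathbb E\log(p_{\theta_0}/p_\theta)(Y_1)$.

**Assumption 1.** The densities are positive and infinitely differentiable in $\theta$ on a neighborhood of $\Theta$. For each $\theta$-derivative of $\log(p_\theta/p_{\theta_0})(Y_1)$, including order zero, the supremum of its absolute value over that neighborhood has finite moments of all orders. We have $K(\theta)>0$ for $\theta\ne\theta_0$. The Fisher information $I$ at $\theta_0$ is nonsingular and equals the Hessian of $K$ there.

This covers minimal exponential families with $\Theta$ in the interior of the natural parameter space.

**Assumption 2.** There are $0<\varepsilon\le\varepsilon'<1$ and a probability $P$, with Lebesgue density bounded away from zero and infinity on $\Theta$, such that the prior satisfies
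$$P(A)+\varepsilon\min\{P(A),P(A^c)\}\le\overline P_0(A)\le(1-\varepsilon')P(A)+\varepsilon'\quad\text{for all }A.\tag{2}$$

Split the data into consecutive batches of sizes $b_1,b_2,\dots$, and put $n_k=b_1+\dots+b_k$. Let $L_k$ be the likelihood of batch $k$. Define $\overline P_k=T\overline P_{k-1}$, with $\underline L=\overline L=L_k$ unless stated otherwise.

The recursion is *consistent* if $\overline P_k(U^c)\to0$ for every neighborhood $U$ of $\theta_0$. It *becomes vacuous on* an open set $U$ if $\overline P_k(A)\to1$ for every open $A$ that meets $U$. It *has radius* $r_k\to0$ if, for all $A\subset\mathbb R^d$,
$$\overline P_k\big(\Theta\cap(\theta_0+r_kI^{-1/2}A)\big)\longrightarrow
\begin{cases}1&\text{if the interior of }A\text{ meets }\{|u|<1\},\\ 0&\text{if }\inf_{u\in A}|u|>1.\end{cases}$$

Assumptions 1 and 2 are in force throughout.

**Theorem 1 (Known horizon).** *Split $n=kb$ observations into $k$ batches of size $b=b(k)$. Let $k\to\infty$, with $b\to\infty$ and $b\le k^C$ for some $C$. The following hold in probability.*

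*(i) If $b/\log^2k\to\infty$, the recursion has radius $\chi_d\log k/\sqrt b$.*

*(ii) If $b=O(\log^2k)$, it becomes vacuous on a fixed neighborhood of $\theta_0$.*

*In particular, it is consistent if and only if $b/\log^2n\to\infty$.*

An agent who does not know the horizon must use one schedule for all sample sizes. Call a schedule *regular* if $b_k$ is nondecreasing, $b_k\to\infty$, and $b_{2k}\le Cb_k$ for some $C$. Then $b_k$ grows at most polynomially and $n_k\asymp kb_k$.

**Theorem 2 (Unknown horizon).** *For a regular schedule, the following hold almost surely.*

*(i) For every $c>1$, $\overline P_k(\{2b_kK\ge cdk\})\to0$. Thus the recursion is consistent if $b_k/k\to\infty$.*

*(ii) If $b_k/k$ is asymptotic to a sequence increasing to infinity, the recursion has radius $\sqrt{dk/b_k}$.*

*(iii) If $b_k=O(k)$, it becomes vacuous on a random neighborhood of $\theta_0$.*

*In particular, when $b_k/k$ has a limit in $[0,\infty]$, the recursion is consistent if and only if $b_k/\sqrt{n_k}\to\infty$.*

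Neither radius involves $\varepsilon$ or $\varepsilon'$. At the critical growth $b_k\sim\beta k$, parts (i) and (iii) show that learning stops partway. Parameters with $K>d/(2\beta)$ are ruled out, while a neighborhood of the truth remains entirely unresolved.

**Remark 1.** Here is the intuition for the constants. Suppose that the posterior is vacuous on a ball of radius $y/\sqrt b$. The denominator of (1) is then roughly the smallest likelihood ratio on that ball, $\exp(-y^2/2-y|Z|)$, where $Z$ is the normalized score. Balancing this against the evidence accumulated at the boundary gives $\frac{d}{dk}(ky^2/2)=y^2/2+\chi_dy$, so $y\sim\chi_d\log k$. On the other hand, the denominator cannot fall much below $e^{-dk/2}$, where $d/2$ is the limiting mean of the maximized log-likelihood ratio (Wilks, 1938). Only this floor can shrink the ball left behind by early, small batches.

The thresholds cannot be improved by replacing (1) with another valid bound.

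**Corollary 1 (Optimality).** *Let $\overline Q_0=\overline P_0$. Let $\overline Q_k$ be any capacity that dominates the posterior, under $L_k$, of every element of the core of $\overline Q_{k-1}$. Then every conclusion of the form $\overline P_k(\cdot)\to1$ in Theorems 1 and 2 holds for $\overline Q_k$. If $\overline Q_k$ is the exact upper envelope of those posteriors at every step, both theorems hold for it in full.*

Suppose now that each observation's density is only known to lie between $e^{-\eta/2}p_\theta$ and $e^{\eta/2}p_\theta$, with $\eta>0$.

**Theorem 3 (Ambiguous likelihood).** *Iterate (1) with $\overline L=e^{\eta b_k/2}L_k$ and $\underline L=e^{-\eta b_k/2}L_k$. Suppose that $b_k$ is nondecreasing, $b_k\ge k^c$ for some $c>0$, and $n_k/b_k\to\mu\in[1,\infty]$. Almost surely, the recursion becomes vacuous on $\{K<\eta\mu\}$, and $\overline P_k(A)\to0$ whenever $\inf_AK>\eta\mu$.*

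Doubling batches, for example, leave the set $\{K<2\eta\}$ unresolved. A finite $\mu$ allows only $O(\log n)$ updates on $n$ observations.

These results bear on the control application proposed by Caprio et al. (2023). Take a contaminated truncated Normal prior, a precise Normal likelihood, and batches $b_k=\lceil k^\alpha\rceil$ with $\alpha>0$. The controller learns the parameter exactly when $\alpha>1$, and then at the rate $n^{-(\alpha-1)/(2\alpha+2)}$. If the likelihood is instead known only up to a band, all of these schedules end in total ignorance.

## 3 Conclusion

Bayes' theorem for upper probabilities can be used recursively and still be consistent, provided that it is applied to sufficiently large batches. For a precise likelihood, the threshold is $\log^2n$ with a known horizon and $\sqrt n$ without one, and the remaining ignorance has a universal shape. Three questions are left open: the law of the unresolved neighborhood in Theorem 2(iii), irregular schedules, and parameters that change over time.

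## 4 Proofs

Constants $c,C>0$ may change from line to line. We write $k^{o(1)}$ for a quantity that is $O(k^\epsilon)$ for every $\epsilon>0$. Let $P_j$ be the ordinary posterior of $P$ after $j$ batches, so that $\underline P_j\le P_j\le\overline P_j$. For $P(U)>0$, define the odds against $U$ by
$$\omega_j(U)=\underline P_j(U^c)/\overline P_j(U).$$
Then $\underline P_j(U^c)\le\omega_j(U)\le1/P_j(U)$ and $1/\overline P_j(U)=1+\omega_j(U)$. Outside the setting of Theorem 3 we set $\eta=0$.

### 4.1 Basic estimates

By the Morse lemma, there is a smooth chart near $\theta_0$, with derivative $I^{1/2}$ there, in which $\theta_0=0$ and $K(\theta)=|\theta|^2/2$. We use these coordinates, and define $|\theta|=\sqrt{2K(\theta)}$ on all of $\Theta$. The chart covers $\{|\theta|\le r_0\}$ for some $r_0>0$.

Formula (1) is unchanged when both likelihood bounds are multiplied by the same constant. So we normalize $L_j=e^{\ell_j}$ by $\ell_j(0)=0$, and use the bounds $L_j$ and $e^{\eta b_j}L_j$. Write
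$$\ell_j=-b_jK+\sqrt{b_j}\,G_j,\qquad Z_j=\nabla G_j(0),\qquad \Gamma_j=1+C\|G_j\|_{C^2(\Theta)},$$
with $C$ large. In the *local coordinate* $u=\sqrt{b_j}\,\theta$, Taylor's theorem gives $|Z_j|\le\Gamma_j$ and
$$\Big|\ell_j+\frac{|u|^2}2\Big|\le\Gamma_j|u|\ \text{ on }\Theta,\qquad\Big|\ell_j+\frac{|u|^2}2-Z_j\cdot u\Big|\le\Gamma_j|u||\theta|\ \text{ if }|\theta|\le r_0.\tag{3}$$
In particular, $\ell_j\le\Gamma_j^2/2$ and $\ell_j\le\Gamma_j^2-|u|^2/4$.

The pairs $(Z_j,\Gamma_j)$ are independent. By Sobolev embedding and Rosenthal's inequality, each moment of $\Gamma_j$ is bounded uniformly in the batch size. The vector $Z_j$ is centered with identity covariance, and is asymptotically Normal as $b_j\to\infty$.

Let $\Lambda_n$ be the log-likelihood ratio of the first $n$ observations. Apply the law of the iterated logarithm to the score, and the uniform strong law to the log-likelihood and its Hessian. For each $\zeta\in(0,1/4)$ we get, almost surely for large $n$,
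$$\big|\Lambda_n(\theta)+n|\theta|^2/2\big|\le\zeta n|\theta|^2+C_\zeta\log\log n\quad\text{on }\Theta.\tag{4}$$
Hence, for large $n=n_j$ and all $U$,
$$P_j(U)\ge(\log n)^{-C_\zeta}\,n^{d/2}P(U)\exp\Big(-(\tfrac12+\zeta)\,n\sup_U|\theta|^2\Big).\tag{5}$$

Finally, let $X_1,\dots,X_k$ be independent, with means at most $-c$ and uniformly bounded moments of each order. A sum of $m$ consecutive terms exceeds $k^\epsilon$ with probability at most $C_qm^{q/2}(cm+k^\epsilon)^{-q}=O(k^{-\epsilon q/2})$, for every $q\ge2$. A union bound, the Borel–Cantelli lemma and summation by parts give, almost surely,
$$\sum_{i=j}^la_iX_i\le a_l\,k^{o(1)}\quad\text{uniformly over }j\le l\le k\text{ and }0\le a_j\le\dots\le a_l.\tag{6}$$
Similarly, $\max_{j\le k}\Gamma_j=k^{o(1)}$ almost surely. Both statements also apply to the triangular array of Theorem 1.

**Lemma 1 (Comparison).** *Fix $j$ and sets $V_0,\dots,V_{N-1},U$, with $N\ge0$ and $P(U)>0$. Put $t_{-1}=\sup_\Theta L_j$, $t_l=\sup_{V_l}L_j$ and $t_U=\inf_UL_j$. If*
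$$D\ge\frac{t_{N-1}}{t_U},\qquad E\ge\sum_{l<N}\frac{t_{l-1}}{t_U}\,\underline P_{j-1}(V_l^c),$$
*then $\omega_j(U)\le e^{-\eta b_j}\big[(D+E)\,\omega_{j-1}(U)+E\big]$.*

*Proof.* For $t<t_{-1}$, let $l<N$ be the first index with $t\ge t_l$. Then $t<t_{l-1}$ and $\{L_j>t\}\subset V_l^c$. If there is no such index, then $t<t_{N-1}$. Integrating over $t$ gives
$$\underline P_{j-1}[L_j\mathbf 1_{U^c}]\le t_U\big(D\,\underline P_{j-1}(U^c)+E\big).$$
Now divide by $e^{\eta b_j}\overline P_{j-1}[L_j\mathbf 1_U]\ge e^{\eta b_j}t_U\overline P_{j-1}(U)$. ∎

**Lemma 2 (Amplification).** *In the setting of Theorem 2, almost surely for large $j$,*
$$\omega_j(U)\le e^{-j^{0.45}}/P_j(U)\quad\text{for all }U,\tag{7}$$
$$P(U)\,\omega_j(U)\le e^{-j^{0.44}}\quad\text{for all }U\subset\{\sqrt{b_j}|\theta|\le2j^{-1/3}\}.\tag{8}$$
*In the setting of Theorem 1, for any $\delta>0$, the same holds almost surely for large $k$ and all $k^\delta\le j\le k$.*

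*Proof.* We compare with the constant odds-ratio model (Walley, 1991). Let $g_\kappa(p)=\kappa p/(1+(\kappa-1)p)$. By (2), $\overline P_0\ge g_{1+\varepsilon}\circ P$.

Suppose that $\overline P_{i-1}\ge g_\kappa\circ Q$, where $Q=P_{i-1}$. Take $A$ with $0<Q(A)<1$, and put $B=A^c$ and $s=1+(\kappa-1)Q(A)$. For $A'\subset A$ and $B'\subset B$,
$$\overline P_{i-1}(A')\ge\frac{\kappa Q(A')}{s-(\kappa-1)Q(A\setminus A')}\ge\frac\kappa s\,Q(A')\big(1+(1-\kappa^{-1})Q(A\setminus A')\big),$$
$$\underline P_{i-1}(B')\le\frac{Q(B')}{s+(\kappa-1)Q(B\setminus B')}\le\frac1s\,Q(B')\big(1-(1-\kappa^{-1})Q(B\setminus B')\big).$$
Define
$$S(A)=\int_0^\infty Q(A\cap\{L_i>t\})\,Q(A\cap\{L_i\le t\})\,dt,\qquad \gamma_i=\inf_A\frac{S(A)+S(A^c)}{\sup L_i}.$$
Integrating the two inequalities over the level sets of $L_i$ yields
$$\frac{\overline P_i(A)}{\underline P_i(B)}\ge\big(\kappa+(\kappa-1)\gamma_i\big)\frac{P_i(A)}{P_i(B)}.$$
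Hence $\overline P_i\ge g_{\kappa_i}\circ P_i$, where $\kappa_i-1=\varepsilon\prod_{m\le i}(1+\gamma_m)$. For $Q(A)\in\{0,1\}$ this follows from $\overline P_i\ge P_i$.

For a large constant $C_0$ and large batches, the independent events $\{|Z_i|\ge1,\ \Gamma_i\le C_0\}$ have probabilities bounded below. On such an event, consider the three balls with local radius $i^{-1/2}/8$ and local centers $0$ and $\pm i^{-1/2}Z_i/|Z_i|$. For large $i$, (3) shows that the ranges of $L_i$ on these balls are at least $i^{-1/2}/2$ apart. By (5), each ball has $Q$-mass at least $q=(\log i)^{-C}$. In the setting of Theorem 1 we use this only for $i\ge k^\delta/2$.

For any $A$, two of the balls have at least half their mass on the same side of the partition $\{A,A^c\}$. Thus $S(A)+S(A^c)\ge i^{-1/2}q^2/8$, and so $\gamma_i\ge i^{-0.54}$. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually at least $cj$ of the events with $j/2<i\le j$ occur. Therefore $\log\kappa_j\ge j^{0.45}$, which gives (7). Then (8) follows from (5), because $n_j|\theta|^2\le4j^{1/3}$ on the set in question. ∎

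**Lemma 3 (A floor for the denominator).** *Almost surely, whenever $n_j$ is large, all $A$ satisfy*
$$\log\overline P_j(A)\le\sup_A\ell_j+\sum_{i<j}\sup_\Theta\ell_i+\eta n_j+C\log n_j.$$

*Proof.* The denominator of (1) at step $i$ is at most $e^{\eta b_i}\sup L_i$. By (2) and induction, $\underline P_j$ therefore dominates the measure
$$d\pi_j=(1-\varepsilon')\,e^{-\eta n_j}\prod_{i\le j}\frac{L_i}{\sup L_i}\,dP.$$
So the denominator at step $j$ is at least $\int L_j\,d\pi_{j-1}$. The numerator is at most $e^{\eta b_j}\sup_AL_j$. It remains to note that $\int e^{\Lambda_n}dP\ge n^{-C}$ by (4). ∎

### 4.2 Proof of Theorem 1

Write $\chi=\chi_d$ and use the local coordinate $u=\sqrt b\,\theta$. Fix $\delta\in(0,1/2)$, and then $\zeta>0$ sufficiently small in terms of $\delta$ and the model. Constants that multiply $\zeta$ below depend only on the model.

**Lower bound.** Put
$$J=\lceil k^\delta\rceil,\qquad y_l=J^{-1/3}+(\chi-\delta)\sum_{J<i\le l}\frac1i.$$
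Let $U_u$ be the ball with local center $u$ and local radius $\zeta k^{-1/3}$. Set $y^-=y-\zeta\min(y,1)$, and let $\nu(y)$ count the iterations of $y\mapsto y^-$ needed to reach $[0,k^{-1/3}]$. The function $\nu$ is nondecreasing, and $\nu(y_k)=O(\log k)$.

We claim that almost surely, for large $k$,
$$\log\omega_l(U_u)\le-J^{0.4}+J^{0.1}\nu(|u|)\quad\text{if }J\le l\le k\text{ and }|u|\le\min(y_l,\zeta\sqrt b).\tag{9}$$
We use induction on $\nu(|u|)$. The case $\nu=0$ follows from (8), since $P(U_u)\ge k^{-C}$.

Otherwise, put $y=|u|$ and $r_i=\min(y_{i-1},y)$, so that $r_{l+1}=y$. At each step $J<i\le l$, apply Lemma 1 with $N=1$ and $V_0=U_v$, where $v$ has length $\min(r_i,y^-)$ and points opposite to $Z_i$. The induction hypothesis applies to $U_v$ at time $i-1$. By (3), we may take
$$\log D_i=\tfrac12(y^2-r_i^2)-r_i|Z_i|-Z_i\cdot u+C\zeta\Gamma_iy,$$
$$\log E_i=-J^{0.4}+J^{0.1}(\nu(y)-1)+k^{o(1)}.$$
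Since $|\log D_i|=k^{o(1)}$, we have $E_i\le D_i/k$.

Let $J\le j\le l$, and let sums run over $j<i\le l$. Summation by parts gives
$$\frac j2(y^2-r_{j+1}^2)+\frac12\sum(y^2-r_i^2)=\frac12\sum i\,(r_{i+1}^2-r_i^2)\le(\chi-\delta)\Big(y+\sum r_i\Big).$$
Since $\mathbb E|Z_i|\to\chi$, estimate (6) gives
$$\sum r_i\big(\chi-\tfrac\delta2-|Z_i|\big)\le k^{o(1)},\quad\Big|\sum Z_i\Big|\le\zeta(l-j)+k^{o(1)},\quad\sum\Gamma_i\le C(l-j)+k^{o(1)}.$$
The sequence $r_i$ is nonnegative and concave, and $r_l\ge y/2$ if $l>J$. Thus $\sum r_i\ge(l-j)y/4$. Combining these estimates,
$$\sum\log D_i\le-\frac j2(y^2-r_{j+1}^2)-\frac{\delta}{10}(l-j)y+k^{o(1)}.\tag{10}$$

At the initial time, (5) and (7) give
$$\log\omega_J(U_u)\le-J^{0.45}+(\tfrac12+C\zeta)Jy^2+O(\log k).$$
We also have $r_{J+1}\le J^{-1/3}$. The inequality $y\le J^{-1/3}+\chi(l-J)/J$ implies $Jy^2\le J^{1/3}+2\chi(l-J)y$. Hence (10) with $j=J$ yields
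$$\omega_J(U_u)\prod_{J<i\le l}D_i\le e^{-J^{0.44}}.$$
By (10), every other product $\prod_{j<i\le l}D_i$ is at most $e^{k^{o(1)}}$. Iterating Lemma 1,
$$\omega_l(U_u)\le(1+1/k)^k\Big(e^{-J^{0.44}}+k\,e^{k^{o(1)}}\max_iE_i\Big).$$
All error terms are uniform in $u$ and $l$, so (9) follows.

Now $y_k\sim(\chi-\delta)(1-\delta)\log k$. In case (i), $y_k\le\zeta\sqrt b$ eventually, and letting $\delta\downarrow0$ proves the required convergence to one. In case (ii), $\min(y_k,\zeta\sqrt b)\ge c\sqrt b$, so the recursion becomes vacuous on $\{|\theta|<c\}$.

**Upper bound in case (i).** By monotonicity, we may take the $\varepsilon'$-contaminated prior. By (F1), every $\overline P_j$ is then subadditive. Put
$$s_j=\delta\log k+(\chi+\delta)\sum_{i<j}\frac1i,\qquad B_j=\{|u|\le s_j\}.$$
We show that, with probability tending to one, $\overline P_j(B_j^c)\le1/k$ for all $1\le j\le k$.

For $j\le\log k$, Lemma 3 bounds $\log\overline P_j(B_j^c)$ by
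$$-\frac{\delta^2}4\log^2k+\sum_{i\le\log k}\Gamma_i^2+C\log k.$$
This suffices, because the sum is $O(\log k)$ in probability.

For $j>\log k$ we use induction. Cover $B_j^c$ by $\{|\theta|>\zeta\}$ and a fixed number of sets
$$\big\{|u|>s_j,\ |\theta|\le\zeta,\ \big|u/|u|-e\big|\le\zeta\big\},\qquad|e|=1.$$
On each piece $A$, (3) gives
$$\sup_A\ell_i\le-s_j^2/2+s_j(Z_i\cdot e+2\zeta\Gamma_i)+2\Gamma_i^2.$$
For the piece $\{|\theta|>\zeta\}$ this holds with any $e$, since there $\ell_i\le\Gamma_i^2-\zeta^2b/4\le\Gamma_i^2-s_j^2$.

For $2\le i\le j$ we have $B_{i-1}\subset A^c$. By the induction hypothesis, the denominator of $\overline P_i(A)$ is at least $(1-1/k)\inf_{B_{i-1}}L_i$. Its numerator is at most $\overline P_{i-1}(A)\sup_AL_i$. Summation by parts gives
$$\frac12\sum_{i=2}^j(s_j^2-s_{i-1}^2)\ge(\chi+\delta)\sum_{i=2}^js_{i-1}.$$
Using (3) on $B_{i-1}$, we obtain
$$\log\overline P_j(A)\le1+\sum_{i=2}^j\Big(s_{i-1}(|Z_i|-\chi-\delta)+s_jZ_i\cdot e+3\zeta s_j\Gamma_i+2\Gamma_i^2\Big).$$

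Apply Doob's inequality with fourth moments to the centered partial sums of $|Z_i|$, $Z_i$, $\Gamma_i$ and $\Gamma_i^2$. With probability tending to one, for every $j>\log k$, their absolute values up to time $j$ are at most $\zeta j$. Since $\delta\log k\le s_i\le C\log k$, the last display is then at most $-\frac12\delta^2j\log k$. Subadditivity completes the induction.

As $s_k\sim(\chi+2\delta)\log k$, part (i) follows. The final assertion follows by applying the argument for (ii) along a subsequence, since $\log n\asymp\log k$. ∎

### 4.3 Proof of Theorem 2

The next lemma carries a bound on the odds outward from $\theta_0$. We use it twice.

**Lemma 4 (Propagation).** *There is $\delta>0$, depending only on the model, with the following property. Let $(m_k,\varphi_k)$ be either $(k^{-1/3},k^{2/5})$ or $(\max(1,\lambda/\delta),\lambda k)$ with $\lambda>0$. Put $h_k=\delta\min(m_k,1)$ and $a_k=k^{1/20}/h_k$. Suppose that almost surely, for large $k$,*
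$$P(U)\,\omega_k(U)\le e^{-\varphi_k}\quad\text{for all }U\subset\{\sqrt{b_k}|\theta|\le2m_k\}.\tag{11}$$
*Let $e$ be a unit vector, and let $w_k>0$ be nonincreasing with*
$$b_kw_k^2/2+2a_k\sqrt{b_k}\,w_k\le\varphi_{k-1}\quad\text{for large }k.\tag{12}$$
*Then almost surely there is $w_*>0$ such that, for large $k$, all $|x|\le\min(w_k,w_*)$, and all $U$ inside the ball with center $xe$ and radius $h_k/\sqrt{b_k}$,*
$$\log\big(P(U)\,\omega_k(U)\big)\le-\varphi_k+y^2/2+2a_ky,\qquad y=\sqrt{b_k}\,|x|.$$

*Proof.* Put $z_k=Z_k\cdot e$, and choose $\tau_k\in\{\pm1\}$ with $\tau_kz_k=-|z_k|$. For $\sigma=\pm1$, define $W_0(\sigma)=0$ and
$$W_k(\sigma)=\Big[\max\{W_{k-1}(\sigma),W_{k-1}(\tau_k)\}+18\delta\Gamma_k-|z_k|-\sigma z_k\Big]^+.$$
This process will absorb the errors. We first show that it stays small.

Let $W_k^*=\max_\sigma W_k(\sigma)$ and $H_k=\{z_{k-1}\ge1,\ z_k\le-1\}$. We always have $W_k^*\le W_{k-1}^*+18\delta\Gamma_k$. On $H_k$, at least $2$ is subtracted in both $W_{k-1}(1)$ and $W_k(-1)$, and $W_k(1)$ is computed from $W_{k-1}(1)$ alone. Therefore
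$$W_k^*\le\max(W_{k-2}^*,2)+X_k,\qquad X_k=18\delta(\Gamma_{k-1}+\Gamma_k)-2\cdot\mathbf 1_{H_k}.$$
The $X_k$ with $k$ even are independent. If $\delta<\min(1,r_0)/2$ is small enough, their means are eventually below a negative constant, by the central limit theorem. Then (6) gives $W_k^*=k^{o(1)}$ almost surely.

Choose $k_0$ beyond which (11), (12) and all the estimates for large $k$ below hold. Put $w_*=\min(\delta,m_{k_0}/\sqrt{b_{k_0}})$. Writing $x=\sigma y/\sqrt{b_k}$, we prove by induction on $k\ge k_0$ the stronger bound
$$\log\big(P(U)\,\omega_k(U)\big)\le-\varphi_k+y^2/2+y\,(W_k(\sigma)+a_k).\tag{13}$$
If $y\le m_k$, it follows from (11). This covers $k=k_0$.

Let $y>m_k$. Write $h=h_k\le\delta\min(y,1)$, $N=\lfloor y/h\rfloor$ and $y_l=y-(N-l)h$. For $0\le l<N$, let $V_l$ be the ball with local center $\tau_ky_le$ and local radius $h$. The induction hypothesis applies to $U$ and to every $V_l$, because $w_k$ and $h_k/\sqrt{b_k}$ are nonincreasing.

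On a ball with local radius $h$ and local center $\sigma'y'e$, where $0\le y'\le y$, estimate (3) gives
$$|\ell_k+y'^2/2-\sigma'y'z_k|\le7\delta\Gamma_ky.$$
In the notation of Lemma 1, it follows that for $0\le l\le N$,
$$\log\frac{t_{l-1}}{t_U}\le\log D+\frac{y^2-y_l^2}2+(y-y_l)\Gamma_k+\frac{\Gamma_k^2}2\mathbf 1_{\{l=0\}},$$
where $\log D=y\,(16\delta\Gamma_k-|z_k|-\sigma z_k)$. Put
$$\Psi=-\varphi_{k-1}+y^2/2+y\big(\max\{W_{k-1}(\sigma),W_{k-1}(\tau_k)\}+a_k\big).$$
By (12), $\Psi\le0$. Since $b_k$ and $a_k$ are nondecreasing, the induction hypothesis gives $P(U)\,\omega_{k-1}(U)\le e^\Psi$. It also allows us to take
$$E=De^\Psi\sum_{l<N}\frac{\exp\big(\Gamma_k^2/2-(y-y_l)(a_k-\Gamma_k)\big)}{P(V_l)}.$$
Here $N$ and $1/P(V_l)$ are at most polynomial in $k$, while $(y-y_l)(a_k-\Gamma_k)\ge k^{1/20}-\Gamma_k$. Thus $E\le k^{-2}De^\Psi$ for large $k$, and Lemma 1 gives
$$P(U)\,\omega_k(U)\le(1+2k^{-2})\,De^\Psi.$$
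Both $2k^{-2}$ and $\varphi_k-\varphi_{k-1}$ are at most $\delta m_k\le\delta y$. This proves (13). ∎

**Lemma 5 (The exponent $d/2$).** *For every $0<\lambda<d/2$ and $M>0$, almost surely for large $k$,*
$$P(U)\,\omega_k(U)\le e^{-\lambda k}\quad\text{for all }U\subset\{\sqrt{b_k}|\theta|\le M\}.$$

*Proof.* **Step 1.** By (8), Lemma 4 applies with its first choice of $(m_k,\varphi_k)$ and with $w_k=R/\sqrt{b_k}$, for any $R$. Use it for a sufficiently fine finite set of directions, and recall that $b_j\le Cb_{j-1}$. For fixed $R,\rho>0$ we get, almost surely,
$$\overline P_{j-1}(V)\to1\tag{14}$$
uniformly over balls $V$ of radius $\rho/\sqrt{b_j}$ with center within $R/\sqrt{b_j}$ of zero.

**Step 2.** We show that for every $R$, almost surely,
$$\underline P_k\big(\{\sqrt{b_k}|\theta|\le R\}\big)\le e^{-dk/2+o(k)}.\tag{15}$$
Fix $\rho\in(0,1)$ and a truncation level $H$. Cover the ball in (15) by a bounded number of disjoint cubes of diameter $\rho/\sqrt{b_k}$, each of which meets it. Let $B$ be a nonempty union of these cubes, and let $\rho k<j\le k$.

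In the local coordinate of step $j$, let $c_j$ and $r_j$ be the center and radius of the smallest closed ball containing $B$. Then $|c_j|,r_j\le R+1$. The center lies in the convex hull of the points where the closure of $B$ touches that ball's boundary. Hence one such point $u$ satisfies
$$|u-Z_j|^2\ge r_j^2+|Z_j-c_j|^2.$$

Suppose that $\Gamma_j\le H$. By (3), $\ell_j=\frac12|Z_j|^2-\frac12|u-Z_j|^2+o(1)$ for bounded $u$. So for large $k$, one of the cubes of $B$ satisfies
$$\sup\ell_j\le\tfrac12\big(|Z_j|^2-r_j^2-|Z_j-c_j|^2\big)+C_H\rho.$$
The level sets of $L_j$ above its supremum on that cube miss the cube. Next, move from $Z_j$ a distance $r_j+2\rho$ directly away from $c_j$, and let $V$ be the ball of local radius $\rho$ centered there. It is disjoint from $B$, satisfies (14), and has
$$\inf_V\ell_j\ge\tfrac12(|Z_j|^2-r_j^2)-C\rho.$$
If instead $\Gamma_j>H$, center $V$ at local distance $R+3$ from zero, and use $\inf_V\ell_j\ge-C\Gamma_j$ and $\sup\ell_j\le\Gamma_j^2/2$. Here $C$ may depend on $R$, but not on $H$ or $\rho$.

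By (1), $\underline P_j(B)\le\underline P_{j-1}[L_j\mathbf 1_B]\big/\big(\overline P_{j-1}(V)\inf_VL_j\big)$. In both cases we obtain
$$\underline P_j(B)\le D_j(B)\,\underline P_{j-1}(B)+e^{C\Gamma_j^2}\max_{B'\subsetneq B}\underline P_{j-1}(B'),$$
where $B'$ ranges over unions of cubes and
$$\log D_j(B)=-\tfrac12|Z_j|^2+Z_j\cdot c_j+C_H\rho+C\Gamma_j^2\mathbf 1_{\{\Gamma_j>H\}}.$$

Iterate this from $k$ down to $\lfloor\rho k\rfloor$. The set can shrink only a bounded number of times. So there are polynomially many terms, and the shrinking steps contribute $k^{o(1)}$ to the logarithm of each. While $B$ stays fixed, $c_j$ is $\sqrt{b_j}$ times a fixed vector. Summation by parts and the strong law then give $\sum Z_j\cdot c_j=o(k)$, uniformly over such stretches. Since $\mathbb E|Z_j|^2=d$, the upper limit of $k^{-1}$ times the logarithm of the left side of (15) is at most
$$-(1-\rho)\frac d2+C_H\rho+C\sup_j\mathbb E\big[\Gamma_j^2\mathbf 1_{\{\Gamma_j>H\}}\big].$$
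Letting $\rho\to0$ and then $H\to\infty$ proves (15).

**Step 3.** Fix $\lambda<\lambda'<d/2$. At each step $j\le k$, apply Lemma 1 to $U$ with $N=1$ and $V_0=\{\sqrt{b_j}|\theta|>R\}$. By (3) and (15), for all $j$ beyond some $k_0$ that does not depend on $U$ or $k$, we may take
$$D_j=\exp\big(-R^2/4+\Gamma_j^2+M^2/2+M\Gamma_j\big),\qquad E_j=e^{-\lambda'j}\le D_j.$$
Choose $R$ so large that $\mathbb E\log(2D_j)\le-d-1$ for all $j$. Then (6) gives $\prod_{j<i\le k}2D_i\le\exp(-d(k-j)+k^{o(1)})$. Hence
$$\omega_k(U)\le e^{k^{o(1)}}\big(e^{-d(k-k_0)}\omega_{k_0}(U)+ke^{-\lambda'k}\big).$$
Finally, $P(U)\,\omega_{k_0}(U)\le P(U)/P_{k_0}(U)$ is bounded uniformly in $U$. ∎

We can now prove the three parts of the theorem.

**Part (i).** By (3), $\ell_i<0$ when $|u|>2\Gamma_i$. Use the second estimate in (3) if $2\Gamma_i\le r_0\sqrt{b_i}$, and the bound $\ell_i\le\Gamma_i^2/2$ otherwise. This gives
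$$\sup\ell_i\le|Z_i|^2/2+C\Gamma_i^3/\sqrt{b_i}.$$
By the strong law, $\sum_{i<k}\sup\ell_i\le dk/2+o(k)$. On $\{2b_kK\ge cdk\}$ we have $\ell_k\le-cdk/2+o(k)$. Lemma 3 gives the claim.

**Part (ii).** Let $b_k/k\sim\beta_k\uparrow\infty$ and $s\in(0,1)$. Take $w_k=s\sqrt{d/\beta_k}$ and $\lambda\in(s^2d/2,d/2)$. By Lemma 5, Lemma 4 applies with its second choice of $(m_k,\varphi_k)$. Eventually $w_k\le w_*$, and then the ball with center $w_ke$ and radius $\delta/\sqrt{b_k}=o(w_k)$ satisfies
$$\log\omega_k\le-(\lambda-s^2d/2)k+o(k).$$
Let $s$ and $e$ range over countable dense sets, and combine this with part (i).

**Part (iii).** Take $\lambda=d/4$ and a constant $w_k=w$ with $b_kw^2\le dk/16$ for all $k$. Put $x=\min(w,w_*)$. By Lemmas 4 and 5, the ball $B_k$ with center $xe$ and radius $\delta/\sqrt{b_k}$ satisfies $\omega_k(B_k)\le e^{-dk/5}$ for large $k$.

Let $U$ be any nonempty open subset of $\{|\theta|<x/2\}$. By (3), for large $k$,
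$$\sup_{B_{k-1}}\ell_k-\inf_U\ell_k\le-b_kx^2/16+3\Gamma_k^2.$$
Apply Lemma 1 with $N=1$ and $V_0=B_{k-1}$. For any constant $R$, we may eventually take $D_k=\exp(-R+3\Gamma_k^2)$ and $E_k=e^{-dk/6}$. Iterating as in Step 3 gives $\omega_k(U)\to0$.

The final assertion of the theorem follows from $n_k\asymp kb_k$. ∎

### 4.4 Proof of Corollary 1

Let $\overline R_k$ be the recursion started from the band on the left of (2). Each $\overline R_k$ is concave by (F1). Each is also bounded by a multiple of $P$, because $T\overline R\le(\sup L/\inf L)\,\overline R$.

Fix $A$. The sets $A\cap\{L_k>t\}$ and $A\cup\{L_k\le t\}$, for $t\ge0$, form a chain. By (F2), some finitely additive $Q\le\overline R_{k-1}$ agrees with $\overline R_{k-1}$ on this chain. Being dominated by a multiple of $P$, it is countably additive. By (1), its posterior probability of $A$ is $\overline R_k(A)$.

Induction now gives $\overline Q_k\ge\overline R_k$. For exact envelopes, monotonicity of $T$ also gives $\overline Q_k\le\overline P_k$. Theorems 1 and 2 apply to both $\overline R_k$ and $\overline P_k$, which proves the corollary. ∎

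### 4.5 Proof of Theorem 3

Since $\Gamma_k=k^{o(1)}$ and $b_k\ge k^c$, (3) gives $\ell_k=-b_kK+o(b_k)$ uniformly, almost surely. By Lemma 3,
$$\log\overline P_k(A)\le\eta n_k-b_k\inf_AK+o(n_k).$$
This proves the second assertion.

Let $A$ be open and meet $\{K<\eta\mu\}$. Since $\Theta$ is connected, we can choose $\delta>0$ and nonempty open sets $U_0,\dots,U_N$ such that $U_N\subset A$ and
$$i\delta<K<(i+1)\delta\ \text{ on }U_i,\qquad\eta':=\eta-4\delta>0,\qquad N\delta<\eta'\mu.$$
Apply Lemma 1 to $U_i$, with $V_l=U_l$ for $l<i$. For large $k$, this gives
$$\omega_k(U_i)\le e^{-(\eta'+\delta)b_k}\Big[\omega_{k-1}(U_i)+\big(1+\omega_{k-1}(U_i)\big)\Sigma_k\Big],\tag{16}$$
where $\Sigma_k=\sum_{l<i}e^{(i-l)\delta b_k}\,\omega_{k-1}(U_l)$.

We prove by induction on $i$ that $\omega_k(U_i)=O(q_k)$, where $q_k=\exp(-\eta'n_k+i\delta b_k)\to0$. The induction hypothesis and $b_{k-1}\le b_k$ give $\Sigma_k=O(e^{\eta'b_k}q_k)$. So (16) implies $\omega_k(U_i)\le o(1)\,(1+\omega_{k-1}(U_i))$, and hence $\omega_k(U_i)\to0$.

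Using (16) again, together with $q_{k-1}\le e^{\eta'b_k}q_k$, we get
$$\frac{\omega_k(U_i)}{q_k}\le e^{-\delta b_k}\Big(\frac{\omega_{k-1}(U_i)}{q_{k-1}}+O(1)\Big).$$
This ratio is therefore bounded, which completes the induction. In particular, $\overline P_k(A)\ge\overline P_k(U_N)\to1$. ∎

## References

Caprio, M., Chen, M., Chau, S. L., and Muandet, K. (2025). Fixed points and envelope dynamics on credal hyperspaces. arXiv:2510.04769.

Caprio, M., Sale, Y., Hüllermeier, E., and Lee, I. (2023). A novel Bayes' theorem for upper probabilities. arXiv preprint.

Chrisman, L. (1995). Incremental conditioning of lower and upper probabilities. *International Journal of Approximate Reasoning*, 13.

Delbaen, F. (1974). Convex games and extreme points. *Journal of Mathematical Analysis and Applications*, 45.

Epstein, L. G., and Schneider, M. (2007). Learning under ambiguity. *Review of Economic Studies*, 74.

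Fagin, R., and Halpern, J. Y. (1991). A new approach to updating beliefs. *Uncertainty in Artificial Intelligence*, 6.

Gong, R., and Meng, X.-L. (2021). Judicious judgment meets unsettling updating: dilation, sure loss and Simpson's paradox. *Statistical Science*, 36.

Houssineau, J., Chada, N. K., and Delande, E. (2019). Elements of asymptotic theory with outer probability measures. arXiv:1908.04331.

Jaffray, J.-Y. (1992). Bayesian updating and belief functions. *IEEE Transactions on Systems, Man, and Cybernetics*, 22.

Marinacci, M. (2002). Learning from ambiguous urns. *Statistical Papers*, 43.

Marinacci, M., and Montrucchio, L. (2004). Introduction to the mathematics of ambiguity. In *Uncertainty in Economic Theory*. Routledge.

Moore, R. E. (1966). *Interval Analysis*. Prentice-Hall.

Walley, P. (1981). Coherent lower (and upper) probabilities. Technical report, University of Warwick.

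Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.

Wasserman, L. A., and Kadane, J. B. (1990). Bayes' theorem for Choquet capacities. *Annals of Statistics*, 18.

Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Annals of Mathematical Statistics*, 9.
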